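# THE EXACT STATISTICAL PRICE OF PARTIALLY ORDERED BIAS BOUNDS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider combining noisy estimators of one quantity when their bias bounds $b_v$ are known only through a partial order. Recent work solved this problem for intervals that cover surely, and derived statistical upper bounds through a union bound over all candidates. We determine the optimal statistical guarantees. Take any finite poset and any noise class given by convex moment conditions, and allow the biases to depend on the noise. We prove that an oracle inequality $\mathbb E|\hat\theta-\theta|\le\min_v(b_v+r_v)$ is attainable if and only if an explicit convex program is feasible, with no loss of constants. A min–max of shifted weighted averages is always optimal, and under second-moment information it is found by semidefinite programming. We also determine the price of tuning $d$ hyperparameters on arbitrarily fine grids. With sub-Gaussian marginals and subadditive scales whose range is at most $d$, the worst-case oracle ratio has order $\sqrt{d\log d}$. The lower bound holds already for deterministic biases and normal marginals.

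## 1 Introduction

In off-policy evaluation and pointwise function estimation, hyperparameters must be chosen without a validation loss. The analyst can usually quantify the noise of each candidate estimator. About the biases, the analyst knows only that some candidates are safer than others. With several hyperparameters, this knowledge is a partial order.

Anonymous (2027) formalized this setting and solved its deterministic version. Their rule, OACIS, minimizes the worst-case ratio to an oracle that knows the bias bounds, provided that every input interval covers. For random noise, the intervals are widened until they cover simultaneously. With Hoeffding or Wald intervals on a candidate set $\mathcal V$, this costs a factor $\sqrt{\log|\mathcal V|}$, which diverges as a grid is refined. No statistical lower bound accompanies that guarantee. This leaves open which oracle inequalities are possible under random noise, and which rule attains them.

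We answer both questions. The optimal rule assigns to each pair of candidates a weighted average of their common predecessors, together with an offset. When all these weights and offsets are optimized jointly, the dual solution is itself a least favorable statistical experiment. Our contributions are:

- an exact description of all oracle inequalities with leading constant one, for every finite poset and every convex moment model of the noise;
- an exact minimax theorem for adaptation over any finite family of such models, from which that description follows;
- the sharp worst-case price of tuning $d$ hyperparameters, with an upper bound that does not depend on grid resolution; and
- convex programs of polynomial size that compute the optimal rule under marginal or second-moment information.

**Paper organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the exact characterization, Section 5 treats grids, and Section 6 treats computation. Section 7 concludes. The appendices contain the full proofs.

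## 2 Related Work

**Lepski-type and black-box aggregation.** Lepski's method (Lepskii, 1991) and its black-box versions (Su et al., 2020; Tucker & Lee, 2021) require a total order. Goldenshluger & Lepski (2011) treat several bandwidths by using the algebra of kernels. The poset formulation and the subadditivity condition used here are due to Anonymous (2027). Ratios to an oracle that knows the bias bounds are also studied by Armstrong et al. (2025) and Chakraborty & Maity (2026).

**Linear functionals over convex sets and their unions.** On one convex set, affine rules are nearly minimax in Gaussian noise (Donoho, 1994). Cai & Low (2004; 2005) treat unions and adaptation by combining affine estimators built for pairs of sets. The closest construction to ours is that of Juditsky & Nemirovski (2020), from whom we take the min–max form. They fit each pair separately and prove optimality up to a factor logarithmic in the number of sets. These papers fix the signal and a parametric noise law. We work with moment classes and noise-dependent biases, where jointly fitted pairs turn out to be exactly optimal. Foucart & Paouris (2023) also let the worst-case signal depend on the noise, for one convex set. Foucart (2025) obtains optimal sup–inf affine rules in deterministic recovery.

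**Tools.** Duality for moment problems is classical (Isii, 1962), and van Parys & Zwart (2026) use it to construct optimal mean estimators. Our grid lower bounds use the Hajnal–Spencer scrambling orders (Spencer, 1971) and a variant of superimposed codes (Kautz & Singleton, 1964). The covering problem behind our grid upper bound is related to order dimension (Kierstead, 1996).

## 3 Problem setup

Let $(\mathcal V,\preceq)$ be a finite poset with least element $\perp$, and put $D_v:=\{x:x\preceq v\}$. We observe
$$X_v=\theta+\beta_v+\xi_v,\qquad v\in\mathcal V,$$
where $\theta\in\mathbb R$ is the target, $\beta$ is the bias and $\xi$ is the noise. We write $\mathbf 1$ for the all-ones vector.

**Assumption I: Moment information on the noise.** The law of $\xi$ lies in a known *moment class* $\mathcal P$. This means a nonempty set of laws on $\mathbb R^{\mathcal V}$ that is convex, weakly closed, uniformly integrable, invariant under $\xi\mapsto-\xi$, and closed under taking conditional expectations. Every moment class contains $\xi\equiv0$.

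**Example 3.1 (Moment classes).** Let $u,\sigma$ be positive vectors and let $\Sigma$ be positive definite. By Jensen's inequality and Fatou's lemma, the following are moment classes.

| Class | Condition |
|---|---|
| $\mathcal P_{\rm box}(u)$ | $\lvert\xi_v\rvert\le u_v$ almost surely, for all $v$ |
| $\mathcal P_{\rm var}(\sigma)$ | $\mathbb E\xi_v^2\le\sigma_v^2$ for all $v$ |
| $\mathcal P_{\rm tail}(\sigma)$ | $\mathbb E\exp\{\xi_v^2/(4\sigma_v^2)\}\le\sqrt2$ for all $v$ |
| $\mathcal P_{\rm cov}(\Sigma)$ | $\mathbb E\langle a,\xi\rangle^2\le a^\top\Sigma a$ for all $a$ |
| $\mathcal P_{\rm sg}(\Sigma)$ | $\mathbb Ee^{\langle a,\xi\rangle}\le e^{a^\top\Sigma a/2}$ for all $a$ |

The first class describes exact coverage. The third contains every vector with $N(0,\sigma_v^2)$ or $\sigma_v$-sub-Gaussian marginals, whatever their dependence. The first three are *solid*: if $\xi$ is in the class and $|\xi'_v|\le|\xi_v|$ for all $v$, then $\xi'$ is in the class.

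**Assumption II: Ordered bias bounds.** Almost surely $|\beta_v|\le b_v$ for all $v$. The vector $b$ is deterministic, unknown and isotonic, meaning that $w\preceq v$ implies $b_w\le b_v$.

The bias may be random and dependent on $\xi$, as a design-conditional bias or a plug-in remainder is. The statistical section of Anonymous (2027) takes $\beta$ deterministic. Our upper bounds cover that case, and so do the lower bounds of Section 5.

**Objective: Attainable oracle inequalities.**

**Definition 3.1 (Attainability).** *For $A\ge1$ and $r\in(0,\infty)^{\mathcal V}$, the pair $(A,r)$ is attainable if some measurable $f$ satisfies*
$$\mathbb E|f(X)-\theta|\le\min_{v\in\mathcal V}(Ab_v+r_v)\tag{1}$$
*on every instance obeying Assumptions I and II.*

Randomizing $f$ does not help, by Jensen's inequality. No $A<1$ is possible, as $X=0$, $b\equiv t$, $\theta=\pm t$ and $t\to\infty$ show.

**Definition 3.2 (Statistical minimax inefficiency).** *For a positive vector $\sigma$,*
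$$\alpha^\star(\mathcal P,\sigma):=\inf_f\ \sup_{\rm instances}\ \frac{\mathbb E|f(X)-\theta|}{\min_v(b_v+\sigma_v)}.$$

## 4 Minimax analysis

**Definition 4.1 (Schemes).** *A scheme $s=(a,c)$ on a finite index set consists of vectors $a_{ij}=a_{ji}\in\mathbb R^{\mathcal V}$ with $\langle a_{ij},\mathbf 1\rangle=1$ and numbers $c_{ij}=-c_{ji}$. Its rule and its envelopes are*
$$\hat\theta_s(X):=\min_i\max_j\{\langle a_{ij},X\rangle+c_{ij}\},\qquad \Phi_i(z):=\max_j\{|\langle a_{ij},z\rangle|+c_{ij}\}.$$
*A scheme is ordered if it is indexed by $\mathcal V$ and each $a_{vw}$ is supported on $D_v\cap D_w$. It is positive if all its vectors are nonnegative. For an ordered scheme, put*
$$\|s\|:=\max_{v,w}\|a_{vw}\|_1,\qquad R_v(s):=\sup_{\mathcal P}\mathbb E\,\Phi_v(\xi).$$

Each $R_v$ is finite and convex in $s$, hence continuous.

**Proposition 4.1 (Pathwise bound).** *Every scheme satisfies $|\hat\theta_s(\theta\mathbf 1+z)-\theta|\le\min_i\Phi_i(z)$. Consequently, an ordered scheme attains $(\|s\|,r)$ whenever $R_v(s)\le r_v$ for all $v$.*

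*Proof.* The rule commutes with translations, so take $\theta=0$. For every $i$,
$$-\Phi_i(z)\le\min_j\{\langle a_{ji},z\rangle+c_{ji}\}\le\hat\theta_s(z)\le\max_j\{\langle a_{ij},z\rangle+c_{ij}\}\le\Phi_i(z).$$
Since $|\beta_x|\le b_v$ on $D_v$, an ordered scheme has $\Phi_v(\beta+\xi)\le\|s\|b_v+\Phi_v(\xi)$. □

The next theorem shows that no estimator can improve on this bound.

**Theorem 4.1 (Exact adaptation).** *Let $\mathcal Q_1,\dots,\mathcal Q_N$ be moment classes. Suppose that a measurable $f$ satisfies*
$$\sup_{\theta\in\mathbb R}\ \sup_{\mathcal Q_i}\ \mathbb E|f(\theta\mathbf 1+Z)-\theta|\le r_i<\infty,\qquad i=1,\dots,N.$$
*Then for every $\varepsilon>0$ there is a scheme on $\{1,\dots,N\}$ with $\sup_{\mathcal Q_i}\mathbb E\,\Phi_i(Z)\le r_i+\varepsilon$ for all $i$.*

*Proof sketch.* If no such scheme exists, convex duality supplies, for each class $i$, a random rival class $j$ and a conditional mean error $z_{ij}$. Freedom in the offsets forces the law of $(i,j)$ to be symmetric. Freedom in the weights forces $z_{ij}+z_{ji}$ to be a multiple of $\mathbf 1$. The two classes then produce the same observation from different targets. Closure under conditional expectation makes these errors legitimate, which contradicts the risk bound for $f$. Section A.1 gives the proof. □

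### 4.1 Attainable oracle inequalities

**Theorem 4.2 (Characterization).** *Let $\mathcal P$ be any moment class.*

*(a) The pair $(1,r)$ is attainable if and only if some positive ordered scheme has $R_v(s)\le r_v$ for all $v$.*

*(b) If $(A,r)$ is attainable, then some ordered scheme has $\|s\|\le2A$ and $R_v(s)\le2r_v$ for all $v$.*

*(c) If $\mathcal P$ is solid and $(A,r)$ is attainable for some $A$, then $(1,r)$ is attainable.*

The proof is in Section A.2. Part (c) says that, with marginal information alone, a larger constant on the bias buys nothing.

**Corollary 4.1 (The price is a convex program).** *Let*
$$\alpha^{\rm cvx}:=\min_{s\ \rm ordered}\ \max\Big\{\|s\|,\ \max_v\frac{R_v(s)}{\sigma_v}\Big\}.\tag{2}$$
*Then $\alpha^\star\le\alpha^{\rm cvx}\le2\alpha^\star$. If $\mathcal P$ is solid, then $\alpha^\star=\alpha^{\rm cvx}$, and a positive scheme is exactly minimax.*

*Proof.* Since $c_{vw}\le R_v(s)$ and $c$ is antisymmetric, the objective has compact sublevel sets, so the minimum exists. Apply Proposition 4.1 and Theorem 4.2 to the pairs $(\alpha,\alpha\sigma)$. □

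**Example 4.1 (Exact coverage).** For $\mathcal P_{\rm box}(u)$ and positive $s$, we have $R_v(s)=\max_w\{\langle a_{vw},u\rangle+c_{vw}\}$. Hence $(1,r)$ is attainable exactly when $r_v+r_w\ge2\min_{x\in D_v\cap D_w}u_x$ for all $v,w$. This recovers the bound $2\kappa$ of Anonymous (2027) for the $\kappa$-subadditive radii defined in Section 5.

*Remark 4.1 (Deterministic biases).* If $f$ is coordinatewise nondecreasing, its error at bias $\beta$ is at most the sum of its errors at the biases $b$ and $-b$. So if such a rule satisfies (1) for deterministic biases, then $(2A,2r)$ is attainable. Among monotone rules, (2) therefore also gives the price under deterministic biases, within a factor four.

### 4.2 Stability

Minima and maxima preserve Lipschitz constants, so $|\hat\theta_s(X)-\hat\theta_s(X')|\le\|s\|\,\|X-X'\|_\infty$. Thus the optimal rules of Theorem 4.2(a) are monotone and 1-Lipschitz in the data, on every poset and for every noise scale.

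## 5 Statistical analysis on grids

A *$d$-dimensional grid* is a product of $d$ finite chains. Its meet $\wedge$ is the coordinatewise minimum. Following Anonymous (2027), call $\sigma$ *$\kappa$-subadditive* if $\sigma_{v\wedge w}\le\kappa(\sigma_v+\sigma_w)$ for all $v,w$. If $\kappa<1$, then $\sigma_\perp\le\kappa\sigma_v/(1-\kappa)$, and returning $X_\perp$ already has bounded inefficiency. We therefore take $\kappa\ge1$ and put
$$\gamma:=\log_2(2\kappa),\qquad \ell:=\lfloor\log_2d\rfloor+1.$$

**Theorem 5.1 (Resolution-free oracle inequality).** *Let $\sigma$ be $\kappa$-subadditive on a $d$-dimensional grid, and let $\mathcal P=\mathcal P_{\rm tail}(\sigma)$. Some positive ordered scheme satisfies*
$$\mathbb E|\hat\theta_s-\theta|\le\min_v\Big\{b_v+C_\kappa\,\sigma_v\,\ell^{\gamma}\sqrt{\frac d\ell+\log\frac{\sigma_v}{\sigma_{\min}}}\Big\},$$
*where $C_\kappa$ depends only on $\kappa$.*

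*Proof sketch.* For any set of grid points, there is a random meet of $O(\ell)$ of them that lies below each given point with probability $e^{-O(d/\ell)}$. We apply this to the sublevel sets of $\sigma$ and average over the resulting meets. Their scales are larger by a factor $O(\ell^\gamma)$, and their effective number is $e^{O(d/\ell)}$. Section B gives the proof. □

Let $W(d,\kappa,\rho)$ be the supremum of $\alpha^\star(\mathcal P_{\rm tail}(\sigma),\sigma)$ over all $d$-dimensional grids and all $\kappa$-subadditive $\sigma$ with $\sigma_{\max}/\sigma_{\min}\le\rho$.

**Theorem 5.2 (Sharp price of $d$ hyperparameters).** *Fix $\kappa\ge1$. For all sufficiently large $d$ and all $1\le\rho\le\exp(e^{\sqrt d})$,*
$$W(d,\kappa,\rho)\asymp_\kappa\min\Big\{\rho,\ \ell^\gamma\sqrt{d/\ell+\log\rho}\Big\}.$$
*The lower bound holds even if the biases are deterministic and each $\xi_v$ is exactly $N(0,\sigma_v^2)$.*

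For $d\le\rho\le e^{d/\ell}$, the price has order $\sqrt d\,(\log d)^{1/2+\log_2\kappa}$. The power of $d$ persists when the noise is jointly Gaussian with known covariance.

**Proposition 5.1 (Known Gaussian noise).** *For all large $d$, there are a $1$-subadditive $\sigma$ on $\{0,1\}^d$ with $\sigma_{\max}/\sigma_{\min}\le\sqrt d$ and a covariance matrix $\Sigma$ with diagonal $(\sigma_v^2)$ for which the following holds. Under $\xi\sim N(0,\Sigma)$ and deterministic biases, every rule has worst-case inefficiency at least $c\sqrt{d/\log d}$, where $c>0$ is universal.*

Both results are proved in Section C.

*Remark 5.1 (Comparison with OACIS).* With $n$ values per axis, the Wald guarantee for OACIS has order $\kappa\sqrt{d\log n+\log\rho}$. This can be smaller than Theorem 5.1 on coarse grids, and the solution of (2) is at least as good as both. The growth in $n$ is a real feature of OACIS. Take a chain with $\sigma_\perp=2$, all other scales $1$, and radii $z\sigma_v$. Let $\theta=0$, $\xi=0$, $\beta_\perp=b_\perp=0$, and $\beta_v=b_v=z$ otherwise. The closed form of Anonymous (2027, Theorem 4.1) returns $2z/3$, while the oracle bound is at most $2$. The ratio is at least $z/3\asymp\sqrt{\log n}$, although returning $X_\perp$ has bounded inefficiency.

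## 6 Algorithms

A scheme is computed once from the poset and the noise class. The following formulas turn Theorem 4.2(a) and (2) into explicit programs with $O(|\mathcal V|^3)$ variables. Their proofs are in Section D.

**Proposition 6.1 (Second moments).** *For $\mathcal P_{\rm cov}(\Sigma)$,*
$$R_v(s)=\inf_{y,Q}\Big\{y+\operatorname{tr}(Q\Sigma):\begin{pmatrix}Q&a_{vw}/2\\a_{vw}^\top/2&y-c_{vw}\end{pmatrix}\text{ is positive semidefinite for all }w\Big\}.$$
*For $\mathcal P_{\rm var}(\sigma)$, the same formula holds with $Q$ diagonal and $\Sigma=\operatorname{diag}(\sigma_x^2)$.*

These constraints are jointly linear in $(a,c,y,Q)$. Taking one pair $(y,Q)$ for each $v$ gives a single semidefinite program.

**Proposition 6.2 (Marginal tails).** *Let $\mathcal P=\{\mathbb E\psi_x(\xi_x)\le1\text{ for all }x\}$, where each $\psi_x:\mathbb R\to[0,\infty)$ is even, convex and superlinear, with $\psi_x(0)<1$. Define the jointly convex functions $h_x(a,q):=\sup_t\{at-q\psi_x(t)\}$. Then*
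$$R_v(s)=\inf_{y,\ q\ge0}\Big\{y+\sum_xq_x:\ c_{vw}+\sum_xh_x(a_{vw}(x),q_x)\le y\text{ for all }w\Big\}.$$

**Proposition 6.3 (Jointly sub-Gaussian noise).** *For $\mathcal P_{\rm sg}(\Sigma)$, put $R_v^G(s):=\mathbb E\,\Phi_v(G)$ with $G\sim N(0,\Sigma)$. There is a universal $C$ such that*
$$R_v^G(a,c)\le R_v(a,c),\qquad R_v(a,Cc)\le C\,R_v^G(a,c).$$

Replacing $R_v$ by the Gaussian expectation $R_v^G$ in (2) therefore determines $\alpha^\star$ up to a universal factor, for every poset and every $\Sigma$.

## 7 Conclusion

Under convex moment information, a convex program describes the attainable oracle inequalities on any finite poset, and min–max averaging attains them. On grids with subadditive scales, the price of tuning stays bounded as the resolution grows, and its worst-case dependence on the number of hyperparameters is given by Theorem 5.2.

We have taken the noise class as known. The exact characterization also uses noise-dependent biases, and we do not claim it for non-monotone rules under deterministic biases. For jointly Gaussian noise and $\kappa=1$, a factor $\log d$ remains between Theorem 5.1 and Proposition 5.1.

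## A Proofs of the exact characterization

We use the minimax theorem in the following form (Sion, 1958). For a continuous convex–concave function on a product of convex sets, the infimum and the maximum commute if the set being maximized over is compact.

### A.1 Proof of Theorem 4.1

Write $R_i(s):=\sup_{\mathcal Q_i}\mathbb E\Phi_i(Z)$. The schemes form an affine space. If the conclusion fails, then $\inf_s\max_i\{R_i(s)-r_i\}>0$. By the minimax theorem, some probability vector $\lambda$ satisfies
$$\inf_s\sum_i\lambda_iR_i(s)>\sum_i\lambda_ir_i.\tag{3}$$

**Step 1: Dualization.** Consider random triples $(Z,S,J)$ such that the law of $Z$ is in $\mathcal Q_i$, $S\in\{-1,1\}$ and $J\in\{1,\dots,N\}$. Let $\mathcal M_i$ be the set of the resulting arrays
$$p_{ij}=\Pr(J=j),\qquad m_{ij}=\mathbb E[SZ\,\mathbb 1\{J=j\}],\qquad j=1,\dots,N.$$
The laws of these triples form a convex, weakly compact set. The arrays depend linearly on the law, and continuously by uniform integrability. Hence $\mathcal M_i$ is convex and compact. Choosing $(S,J)$ to attain the maximum in $\Phi_i(Z)$ shows that
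$$R_i(s)=\max_{\mathcal M_i}\sum_j\{\langle a_{ij},m_{ij}\rangle+c_{ij}p_{ij}\}.$$
By (3) and the minimax theorem, we can fix one array in each $\mathcal M_i$ so that
$$\inf_s\sum_{i,j}\lambda_i\{\langle a_{ij},m_{ij}\rangle+c_{ij}p_{ij}\}>\sum_i\lambda_ir_i.\tag{4}$$

**Step 2: Structure of the dual solution.** The sum in (4) is affine in $s$ and bounded below, so it is constant. Varying $c_{ij}=-c_{ji}$ gives
$$\pi_{ij}:=\lambda_ip_{ij}=\lambda_jp_{ji}.$$
Varying $a_{ij}=a_{ji}$ in directions orthogonal to $\mathbf 1$ gives $\lambda_im_{ij}+\lambda_jm_{ji}\in\mathbb R\mathbf 1$, also when $i=j$. Put $z_{ij}:=m_{ij}/p_{ij}$. If $p_{ij}=0$, then $m_{ij}=0$ and we put $z_{ij}:=0$. Whenever $\pi_{ij}>0$,
$$z_{ij}+z_{ji}=\Delta_{ij}\mathbf 1\tag{5}$$
for some real $\Delta_{ij}$. Set $\Delta_{ij}:=0$ for the other pairs. Symmetrizing the sum in (4) yields
$$\tfrac12\sum_{i,j}\pi_{ij}\Delta_{ij}>\sum_i\lambda_ir_i.\tag{6}$$

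**Step 3: Least favorable errors.** Let $(Z,S,J)$ realize the array chosen in $\mathcal M_i$, and let $\epsilon$ be an independent fair sign. By symmetry and convexity, the law of $\epsilon Z$ is in $\mathcal Q_i$. The sign $\epsilon S$ is fair and independent of $(Z,S,J)$, so
$$\mathbb E[\epsilon Z\mid J,\epsilon S]=\epsilon S\,z_{iJ}.$$
Therefore $\sum_jp_{ij}(\delta_{z_{ij}}+\delta_{-z_{ij}})/2\in\mathcal Q_i$.

**Step 4: Averaging over the target.** Put $g_{ij}^\pm(\theta):=|f(\theta\mathbf 1\pm z_{ij})-\theta|$. Step 3, the hypothesis on $f$ and the symmetry of $\pi$ give
$$\tfrac12\sum_{i,j}\pi_{ij}\{g^+_{ij}(\theta)+g^-_{ji}(\theta)\}\le\sum_i\lambda_ir_i\qquad\text{for every }\theta.\tag{7}$$
If $\pi_{ij}>0$, then (5) gives $\theta\mathbf 1+z_{ij}=(\theta+\Delta_{ij})\mathbf 1-z_{ji}$. Hence
$$g^+_{ij}(\theta)+g^-_{ji}(\theta+\Delta_{ij})\ge|\Delta_{ij}|.$$
Integrating over those $\theta$ for which both $\theta$ and $\theta+\Delta_{ij}$ lie in $[-T,T]$, we obtain
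$$\frac1{2T}\int_{-T}^T(g^+_{ij}+g^-_{ji})\,d\theta\ge\Big(1-\frac{|\Delta_{ij}|}{2T}\Big)|\Delta_{ij}|.$$
Average (7) over $[-T,T]$ and let $T\to\infty$. This gives $\frac12\sum_{i,j}\pi_{ij}|\Delta_{ij}|\le\sum_i\lambda_ir_i$, contradicting (6). □

### A.2 Proof of Theorem 4.2

**Lemma A.1.** *If $(A,r)$ is attainable, then for every $t\in(0,\infty)^{\mathcal V}$ some ordered scheme satisfies*
$$R_v(s)\le r_v+(A-1)t_v,\qquad \|a_{vw}\|_1\le A+\frac{r_v+r_w}{t_v+t_w}\qquad\text{for all }v,w.$$

*Proof.* Fix $M>\max_vt_v$. Let $b^v$ equal $t_v$ on $D_v$ and $M$ elsewhere. This vector is isotonic. Let $\mathcal Q_v$ consist of the laws of $\xi+\beta$, where the law of $\xi$ is in $\mathcal P$ and $|\beta|\le b^v$ coordinatewise.

This is a moment class. Convexity, symmetry and uniform integrability are immediate. Closedness follows from tightness of the joint laws of $(\xi,\beta)$. Conditional expectations can be taken separately in $\xi$ and $\beta$.

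A rule attaining $(A,r)$ has risk at most $At_v+r_v$ on $\mathcal Q_v$. Apply Theorem 4.1 with $\varepsilon=1/M$, and choose $\beta$ as a function of $\xi$ to maximize $\Phi_v(\xi+\beta)$. The resulting scheme satisfies
$$\sup_{\mathcal P}\mathbb E\max_w\big\{|\langle a_{vw},\xi\rangle|+\langle|a_{vw}|,b^v\rangle+c_{vw}\big\}\le At_v+r_v+1/M.\tag{8}$$
Since $\langle|a_{vw}|,b^v\rangle\ge t_v$, it follows that $\sup_{\mathcal P}\mathbb E\Phi_v(\xi)\le r_v+(A-1)t_v+1/M$. Taking $\xi=0$ in (8) and adding the inequalities for $(v,w)$ and $(w,v)$ gives
$$\langle|a_{vw}|,b^v+b^w\rangle\le A(t_v+t_w)+r_v+r_w+2/M.$$
The vector $b^v+b^w$ is at least $t_v+t_w$ everywhere, and at least $M$ outside $D_v\cap D_w$. So, as $M\to\infty$, the vector $a_{vw}$ stays bounded and its mass outside $D_v\cap D_w$ tends to zero. The offsets stay bounded by (8) and antisymmetry. Any limit point is an ordered scheme with the stated properties. □

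*Proof of Theorem 4.2.* (a) Sufficiency is Proposition 4.1. For necessity, apply Lemma A.1 with $A=1$ and let every $t_v\to\infty$. The schemes stay bounded because $c_{vw}\le R_v(s)\le r_v$. A limit point has $R_v\le r_v$ and $\|a_{vw}\|_1\le1=\langle a_{vw},\mathbf 1\rangle$, so it is positive.

(b) Apply Lemma A.1 with $t=r/A$.

(c) Given an ordered scheme $s$, let $\tilde s$ have vectors $|a_{vw}|/\|a_{vw}\|_1$ and the same offsets. Fix $v$ and a noise $\xi$ from $\mathcal P$. Let $w^*$ maximize $\langle|a_{vw}|,|\xi|\rangle+c_{vw}$, and put $\xi'_x:=\operatorname{sign}(a_{vw^*}(x))\,|\xi_x|$. By solidity, $\xi'$ is also from $\mathcal P$. Since $\|a_{vw}\|_1\ge1$,
$$\tilde\Phi_v(\xi)\le\langle|a_{vw^*}|,|\xi|\rangle+c_{vw^*}\le\Phi_v(\xi').$$
Hence $R_v(\tilde s)\le R_v(s)$. Apply this to the schemes of Lemma A.1 and let $t\to0$. A limit point is a positive ordered scheme with $R_v\le r_v$, and (a) applies. □

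## B Proof of Theorem 5.1

**Lemma B.1 (Fractional covering by meets).** *Let $F$ be a nonempty subset of a $d$-dimensional grid, and put $H:=10d/\ell$. There is a probability measure $\nu$ on the meets of at most $11\ell$ points of $F$ such that $\nu(D_v)\ge e^{-H}$ for every $v\in F$.*

*Proof.* By the minimax theorem, it suffices to find, for each probability measure $\mu$ on $F$, one such meet $x$ with $\mu\{v:x\preceq v\}\ge e^{-H}$.

We select points in stages $j=0,\dots,\ell-1$. We maintain a set $F_j\subseteq F$ of positive measure and a set $I_j$ of $d_j:=\lfloor d/2^j\rfloor$ coordinates. The invariant is that, outside $I_j$, every point of $F_j$ is at least the meet of the points selected so far. Initially $F_0=F$ and $I_0$ contains all coordinates.

At stage $j$, draw $m_j:=7+\lfloor\ell(3/4)^j\rfloor$ independent points from $\mu_j:=\mu(\cdot\mid F_j)$, and let $y$ be their meet. Put $E(v):=\{i\in I_j:v_i<y_i\}$. By exchangeability, a fresh $v\sim\mu_j$ has $v_i<y_i$ with probability at most $1/(m_j+1)$. We may therefore select the $m_j$ points so that $\int|E(v)|\,d\mu_j\le d_j/(m_j+1)$. By Markov's inequality, at least half of the mass of $\mu_j$ satisfies
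$$|E(v)|\le e_j:=\frac{2d_j}{m_j+1}\le\frac{d_j}4.$$

A uniformly random $d_{j+1}$-subset of $I_j$ contains a given set of size $k\le e_j$ with probability at least $\{(d_{j+1}-k+1)/d_j\}^k\ge4^{-e_j}$. Hence some such subset $I_{j+1}$ makes $F_{j+1}:=\{v\in F_j:E(v)\subseteq I_{j+1}\}$ satisfy
$$\mu(F_{j+1})\ge\tfrac12\,4^{-e_j}\mu(F_j).$$
The invariant is preserved.

Since $d_\ell=0$, the meet of all selected points lies below every point of $F_\ell$. We selected at most $\sum_jm_j\le11\ell$ points. Also $\sum_je_j\le(2d/\ell)\sum_j(2/3)^j\le6d/\ell$, and $\ell^2\le\frac94\,2^{\ell-1}\le\frac94d$. Thus
$$\mu(F_\ell)\ge2^{-\ell-12d/\ell}\ge2^{-14.25\,d/\ell}\ge e^{-H}.\qquad\square$$

*Proof of Theorem 5.1.* Put $k(v):=\lceil\log_2(\sigma_v/\sigma_{\min})\rceil$. For $k\ge0$, let $\nu_k$ be the measure of Lemma B.1 for $\{v:k(v)\le k\}$. Define
$$\tau_k:=(44\ell)^\gamma2^k\sigma_{\min},\qquad t_k:=2\tau_k\sqrt{2H+2k}.$$
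Apply subadditivity along a balanced binary tree. A meet of $m$ points then has scale at most $(2\kappa)^{\lceil\log_2m\rceil}\le(2m)^\gamma$ times their largest scale. So $\sigma_{x\wedge x'}\le\tau_k$ whenever $x,x'$ lie in the support of $\nu_k$.

Call $k=\max\{k(v),k(w)\}$ the *level* of the pair $(v,w)$. Let $a_{vw}$ be the law of $x\wedge x'$ for independent $x\sim\nu_k(\cdot\mid D_v)$ and $x'\sim\nu_k(\cdot\mid D_w)$. Let $c_{vw}:=t_{k(v)}-t_{k(w)}$. This is a positive ordered scheme.

Let $N_k$ be the maximum of $|\langle a_{vw},\xi\rangle|$ over pairs of level $k$, or $0$ if there are none. Each conditioned measure is at most $e^H\nu_k$, so Jensen's inequality gives
$$e^{N_k^2/(4\tau_k^2)}\le e^{2H}\sum_{x,x'}\nu_k(x)\nu_k(x')\,e^{\xi_{x\wedge x'}^2/(4\tau_k^2)}.$$
The right side has expectation at most $\sqrt2\,e^{2H}$. By Markov's inequality,
$$\mathbb E(N_k-t_k)_+\le\sqrt2\,e^{2H}\int_{t_k}^\infty e^{-y^2/(4\tau_k^2)}dy\le\sqrt{2\pi}\,\tau_ke^{-2k}.$$
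These bounds sum to at most $4\tau_0$.

Fix $v$ and put $k=k(v)$. If $k(w)\le k$, the $w$-th term of $\Phi_v(\xi)$ is at most $N_k+t_k$. If $k(w)=j>k$, it is at most $N_j-t_j+t_k$. Hence
$$\Phi_v(\xi)\le2t_k+\sum_{j\ge0}(N_j-t_j)_+,\qquad\text{so}\qquad R_v(s)\le2t_k+4\tau_0.$$
Finally, $2^k\sigma_{\min}\le2\sigma_v$, $k\le1+\log_2(\sigma_v/\sigma_{\min})$ and $d/\ell\ge1$. Proposition 4.1 completes the proof. □

## C Proofs of the lower bounds on grids

### C.1 Auxiliary lemmas

For a nonempty subset $F$ of a grid, let $m(x)\ge1$ be the least number of points of $F$ whose meet is $\preceq x$. Put $m(x)=\infty$ if no such points exist. Let $\top$ be the greatest grid point.

**Lemma C.1 (Scales from ranks).** *For $\Delta\ge1$, the vector $\sigma_x:=\min\{m(x)^\gamma,\Delta\}$ equals $1$ on $F$ and is $\kappa$-subadditive. It remains $\kappa$-subadditive if $\sigma_\top$ is decreased.*

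*Proof.* We have $m(x\wedge y)\le m(x)+m(y)$ and $(m+m')^\gamma\le\kappa(m^\gamma+m'^\gamma)$, since $\kappa=2^{\gamma-1}$. This settles pairs with both scales below $\Delta$. If either scale equals $\Delta$, the inequality follows from $\kappa\ge1$. The value $\sigma_\top$ occurs only for pairs $(\top,y)$. Their meet is $y$, so $\kappa\ge1$ again suffices. □

**Lemma C.2 (Hajnal–Spencer orders).** *For $1\le m\le L$, there are $\lceil2^mm\log(2L)\rceil$ linear orders on $\{0,1\}^L$ with the following property. Given any string and at most $m$ other strings, some order places the first string before all the others.*

*Proof.* We recall the construction from Spencer (1971). Draw $t=\lceil2^mm\log(2L)\rceil$ uniform strings. The probability that some pattern on some $m$ positions occurs in none of them is at most $(2L)^m(1-2^{-m})^t<1$. Fix strings in which all patterns occur. For each such string $z$, order $\{0,1\}^L$ by the lexicographic order of $y\oplus z$. Given $y$ and the other strings, choose $z$ that agrees with $y$ at each position where one of the others first differs from $y$. □

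### C.2 Proof of Theorem 5.2

Returning $X_\perp$ has risk at most $b_\perp+2\sigma_\perp$, so $W\le2\rho$. Together with Theorem 5.1, this gives the upper bound.

For the lower bound, put $q:=\rho^{-1/4}$ if $\rho\ge d$, and $q:=1$ otherwise. Define
$$m_0:=\Big\lfloor\frac{\log_2d}4\Big\rfloor,\qquad \Delta_0^2:=m_0^{2\gamma}\Big(\frac d{32m_0}+\log\frac1q\Big),\qquad \Delta:=\min\{q\rho,\Delta_0\}.$$
For large $d$ we have $\Delta\ge1$, and $\Delta=\Delta_0$ whenever $\rho\ge d$. If $\rho<d$, then $\log\rho=O(d/\ell)$. In both cases $\Delta$ has the order claimed for $W$. We show that $W\ge\Delta/12$.

**Step 1: The grid.** We define the coordinates together with a random grid point $J$.

- Take the orders of Lemma C.2, with $m=m_0$ and $L=\lceil2\Delta^2\rceil+m_0$, as coordinate chains. In all of them, $J$ equals one uniformly random string. The bound on $\rho$ gives $\log(2L)\le2\sqrt d$ for large $d$. So there are at most $1+2d^{3/4}m_0\le d/2$ such coordinates.
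- For each $j\ge1$, take $n_j:=\lfloor d/(4^{j+1}m_0)\rfloor$ groups of $2^{j+1}m_0$ binary coordinates. In each group, $J$ has exactly one zero, placed uniformly and independently. This uses at most $d/2$ coordinates.
- Pad to dimension $d$ with binary coordinates on which $J$ is zero.

Let $F$ be the support of $J$. For large $d$ we have $n_1\ge1$, so $\top\notin F$. Take $\sigma$ from Lemma C.1 and reset $\sigma_\top:=q$. Then $\sigma$ is $\kappa$-subadditive and $\sigma_{\max}/\sigma_{\min}\le\Delta/q\le\rho$.

**Step 2: Precise candidates rarely lie below $J$.** Put $p_x:=\Pr(x\preceq J)$. We claim that
$$q\,p_x\,e^{\Delta^2/\sigma_x^2}\le e\qquad\text{for every }x.\tag{9}$$
This is clear if $x=\top$ or $\sigma_x=\Delta$. Otherwise $\sigma_x=m^\gamma$ with $m=m(x)$, and $x\preceq J$ implies that $J$ lies above a fixed meet of $m$ points of $F$.

If $m\le m_0$, Lemma C.2 forces the string of $J$ to be one of those $m$ strings. Thus $p_x\le m_02^{-L}\le e^{-\Delta^2}$, which gives (9).

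If $m>m_0$, choose $j\ge1$ with $2^{j-1}m_0<m\le2^jm_0$. In each group of type $j$, the meet has zeros in at most half of the positions. Therefore
$$p_x\le2^{-n_j}\le2\exp\Big(-\frac{dm_0}{32m^2}\Big).$$
Since $\gamma\ge1$,
$$\frac{\Delta^2}{\sigma_x^2}\le\Big(\frac{m_0}m\Big)^2\Big(\frac d{32m_0}+\log\frac1q\Big)\le\frac{dm_0}{32m^2}+\log\frac1q.$$
These two bounds give (9).

**Step 3: Noise with normal marginals.** Let $B\sim\text{Bernoulli}(q)$ and $G_x\sim N(0,\sigma_x^2/2)$ be independent of each other and of $J$. Put $Y_x:=\Delta B\,\mathbb 1\{x\preceq J\}$. By (9), $\mathbb Ee^{Y_x^2/\sigma_x^2}\le1+e$. The inequality $(t-y)^2\ge t^2/2-y^2$ then shows that the density of $Y_x+G_x$ is at most $\sqrt2(1+e)<6$ times the $N(0,\sigma_x^2)$ density. The same bound holds for $G_x$.

Let $P$ be the law of $Y+G$ or of $G$, with marginals $P_x$. Then
$$\widetilde P:=\frac16P+\frac56\bigotimes_x\frac{6N(0,\sigma_x^2)-P_x}5$$
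is a probability measure with marginals exactly $N(0,\sigma_x^2)$, and $\widetilde P\ge P/6$.

**Step 4: Two explanations of the same data.** Let $f$ have worst-case inefficiency $\alpha$. First take $\theta=0$, $\beta=b=0$, and the noise law $\widetilde P$ built from $Y+G$. The oracle bound is $q$. Restricting to $B=1$ gives
$$\frac q6\,\mathbb E|f(\Delta\mathbb 1_{D_J}+G)|\le\alpha q.$$
Next, for each $v\in F$, take $\theta=\Delta$, $b=\Delta\mathbb 1_{\mathcal V\setminus D_v}$, $\beta=-b$, and the noise law built from $G$. This $b$ is isotonic, and the oracle bound is at most $\sigma_v=1$. Hence
$$\frac16\,\mathbb E|f(\Delta\mathbb 1_{D_v}+G)-\Delta|\le\alpha.$$
Averaging over $v=J$ and using the triangle inequality yields $\Delta\le12\alpha$. □

### C.3 Proof of Proposition 5.1

Put $n:=\lfloor d/\ell\rfloor$ and $\Delta:=\sqrt n/32$. For $0\le j\le\lceil\log_2\Delta\rceil$, let $M_j:=2^j$ and $n_j:=\lfloor n/(16M_j)\rfloor$. For large $d$ there are at most $\ell$ values of $j$, and $n_j\ge n/(32M_j)\ge\sqrt n/2$.

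**The scales.** Block $j$ consists of $n_j$ groups of $16M_j$ binary coordinates. A *word* in this block has one zero in each group. Draw $2^{n_j}$ independent uniform words. The probability that the meet of some $M_j$ of them lies below $M_j$ others is at most
$$2^{2n_jM_j}16^{-n_jM_j}<1.$$
So we may fix an indexed list in which every meet of at most $M_j$ words lies below fewer than $2M_j$ words.

Choosing one index $J_j$ in each block defines a grid point $v(J)$, with zeros in the unused coordinates. Let $F$ be the set of these points, and take $\sigma_x=\min\{m(x),\Delta\}$ as in Lemma C.1.

**The covariance.** Let $g_0$ and $g_{j,i}$ be independent standard normals, and put $\tau_j^2:=n_j/2$. If $\sigma_x=\Delta$, set $\xi_x:=\Delta g_0$.

Otherwise put $m=m(x)$ and $j=\lceil\log_2m\rceil$. Let $K_x$ index the words of block $j$ that lie above the restriction of $x$ to that block. Then $|K_x|<4m$ and $\tau_j^2\ge n/(128m)$. Hence
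$$\frac\Delta{\tau_j}\sum_{i\in K_x}g_{j,i}$$
has variance at most $512\Delta^2m^2/n=m^2/2$. Add an independent centered normal to obtain $\xi_x$ with variance $m^2=\sigma_x^2$. Let $\Sigma$ be the covariance of $\xi$.

**The test.** Adding $1$ to $g_0$ and $\tau_j$ to every $g_{j,J_j}$ shifts $\xi$ by a vector $\eta^J\in\{0,\Delta\}^{\mathcal V}$ that equals $\Delta$ on $D_{v(J)}$. So $N(\eta^J,\Sigma)$ is an instance with $\theta=\Delta$, deterministic bias and oracle bound $1$. Also $P_0=N(0,\Sigma)$ is an instance with $\theta=0$ and oracle bound $1$.

Let $P_1$ be the uniform mixture of the laws $N(\eta^J,\Sigma)$. Computing the divergence for the underlying normals and applying data processing gives, for large $d$,
$$1+\chi^2(P_1\|P_0)\le e\prod_j\big(1+2^{-n_j}e^{n_j/2}\big)\le3.$$
The inequality $\int\min(dP_0,dP_1)\ge1/\{2(1+\chi^2(P_1\|P_0))\}$ (Tsybakov, 2009, Section 2.4) shows that the overlap is at least $1/6$. A rule of inefficiency $\alpha$ therefore satisfies
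$$\Delta/6\le\mathbb E_{P_0}|f|+\mathbb E_{P_1}|f-\Delta|\le2\alpha.\qquad\square$$

## D Proofs for the algorithms

*Proof of Proposition 6.1.* The matrix constraints imply that $Q$ is positive semidefinite and that $\Phi_v(z)\le y+z^\top Qz$ for all $z$. So $R_v(s)$ is at most the stated infimum.

The program is strictly feasible, so its value equals that of its dual. The dual maximizes $\sum_w\{\langle a_{vw},m_w\rangle+c_{vw}p_w\}$ over positive semidefinite matrices
$$\begin{pmatrix}M_w&-m_w\\-m_w^\top&p_w\end{pmatrix}\qquad\text{with}\qquad\sum_wM_w=\Sigma,\quad\sum_wp_w=1.$$
For a dual feasible point, $p_w=0$ forces $m_w=0$. For each $w$ with $p_w>0$, let $\xi$ equal $\pm m_w/p_w$ with probability $p_w/2$ each. By Schur complements, $M_w-m_wm_w^\top/p_w$ is positive semidefinite, so this law lies in $\mathcal P_{\rm cov}(\Sigma)$. Moreover, $\mathbb E\Phi_v(\xi)$ is at least the dual objective.

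When $Q$ is diagonal, the dual constrains only the diagonal of $\sum_wM_w$. The same construction then gives a law in $\mathcal P_{\rm var}(\sigma)$. □

*Proof of Proposition 6.2.* On the convex set of laws that integrate every $\psi_x$, we maximize a linear functional under finitely many linear inequalities. The point mass at zero satisfies them strictly. Lagrange duality gives
$$R_v(s)=\min_{q\ge0}\Big[\sum_xq_x+\sup_z\Big\{\Phi_v(z)-\sum_xq_x\psi_x(z_x)\Big\}\Big].$$
Since each $\psi_x$ is even, the inner supremum equals $\max_w\{c_{vw}+\sum_xh_x(a_{vw}(x),q_x)\}$. □

*Proof of Proposition 6.3.* The first inequality holds because $N(0,\Sigma)\in\mathcal P_{\rm sg}(\Sigma)$.

For the second, we use van Handel (2025, Theorem 1.1). It gives a universal $C$ with the following property. If $Z$ is centered and $\Pr(|\langle u,Z\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$, then $\mathbb E\varphi(Z)\le\mathbb E\varphi(CG_0)$ for every convex $\varphi$, where $G_0$ is standard normal.

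The moment generating function bound shows that $Z=\Sigma^{-1/2}\xi$ is centered and has these tails. Hence
$$\mathbb E\max_w\{|\langle a_{vw},\xi\rangle|+Cc_{vw}\}\le\mathbb E\max_w\{C|\langle a_{vw},G\rangle|+Cc_{vw}\}=C\,R_v^G(a,c).\qquad\square$$
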